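# A Finite Kalman Like Decomposition: Sharp Worst-Case Particle Exponents for Gaussian Estimation With Quantized Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sukhavasi and Hassibi showed that a Gaussian state, given causally quantized measurements, is a Gaussian vector plus a linear image of a truncated Gaussian vector. They asked how many particles are needed to approximate it. We show that, for every nondegenerate jointly Gaussian model and every quantizer, the truncated vector can be replaced, with expected $L^1$ error $\epsilon$, by one taking at most $12\epsilon^{-t}\prod_j(1-\rho_j^t)^{-1}$ values. Here $\rho_j$ are the canonical correlations between state and measurements, and $t\in(0,2]$ is arbitrary.

In the worst case over the dimension and over quantizers with memory, this gives the exact upper growth exponent for every square-summable correlation sequence. For $\rho_j=e^{-(\lambda+o(1))j}$, the logarithm of the worst-case particle number is asymptotic to $\pi\sqrt{2\log(1/\epsilon)/(3\lambda)}$. General Gaussian mixtures do not improve these exponents.

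For possibly unstable state space models with scalar memoryless sensors, we give a deterministic recursive filter. If the Kalman filter is nondegenerate and exponentially stable, and the fusion center knows each measurement up to a uniformly sub-Gaussian error, then $\exp(O(\sqrt{\log(1/\epsilon)}))$ particles give expected error $\epsilon$ uniformly in time. A weaker bound holds for stretched exponential errors.

## I. Introduction

In a sensor network with limited bandwidth, the fusion center receives only a few bits about each measurement. The conditional law of the state is then no longer Gaussian, even for a linear Gaussian plant. Filters such as [4] proceed by treating it as Gaussian. Sukhavasi and Hassibi [1, Theorem 3.1] identified it exactly, as the law of the full information Kalman error plus a linear image of an independent truncated Gaussian vector. Related observations appear in [2], [3].

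The dimension of the truncated vector grows with time, so the Kalman like particle filter (KLPF) of [1] samples its image. The guarantee in [1] is a central limit theorem at a fixed time, corresponding to about $\epsilon^{-2}$ particles for error $\epsilon$. The number of particles actually required was left open.

Later exact filters, such as that of [5], also have a growing latent dimension. Gaussian sum filters for quantized data [6] control their size by mixture reduction, and the moment filter of [7] is shown to converge asymptotically. Sequential quasi-Monte Carlo improves on the Monte Carlo rate at a fixed time [8]. Del Moral, Gerber and Jasra [9] obtain the Monte Carlo rate uniformly in time under Lyapunov conditions. Closest to our question, Ma, Wu and Yang [10] determine how many components approximate a one-dimensional Gaussian location mixture.

We strengthen the decomposition of [1] to a finite one. Theorem 3.1 holds for all nondegenerate jointly Gaussian models and all quantizers, and its particle number depends only on canonical correlations. Corollary 3.4 shows that the resulting exponents are exact in the worst case over quantizers with memory. These range from the Monte Carlo exponent $2$ down to the subpolynomial regime, where we find the leading constant for geometrically decaying correlations. Sections IV and V treat possibly unstable plants, assuming a stable Kalman filter and a tail bound on the reconstruction error of the measurements. For memoryless sensors, the particles are computed recursively with an error bound uniform in time.

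Several tools come from elsewhere. Moment matching for Gaussian mixtures is from [11], and particle recombination is from [12]. Spectral bounds for positive quadrature appear in [13], and tail averages like (2) appear for unrestricted weights in [14]. Lemma 3.2 is a second-moment form of Bansal's rounding [15]. Weighted monomial counts are standard for analytic functions of many variables [16]. Theorem 3.5 adapts the trigonometric method of [10], and Lemma 5.3 uses a two-replica construction in the spirit of [17].

### A. Notation

1. $y_{i:j}=(y_i,\dots,y_j)$, $R_X$ is the covariance of $X$, and $|\cdot|$ is the Euclidean norm.
2. $\|\cdot\|_1$ is the total variation norm, which for densities is the $L^1$ norm.
3. For a multi-index $\alpha$, $|\alpha|=\sum_j\alpha_j$ and $u^\alpha=\prod_j u_j^{\alpha_j}$.
4. $\gamma$ is the standard Gaussian law, $\phi$ its density, and $h_\alpha$ its orthonormal Hermite polynomials.

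## II. Problem Statement and Background

Let $x_n\in\mathbb R^d$ and $y_{0:n}$ be jointly Gaussian, with mean zero and nonsingular joint covariance. Write $\xi_n=\xi_n(y_{0:n})=\mathbb E[x_n\mid y_{0:n}]$ and $P_n=R_{x_n-\xi_n}$. Until Section IV, the $y_j$ may be vectors.

**Definition 1 (Quantizers).** A *causal quantizer* outputs at each time a Borel function $q_n$ of $y_{0:n}$ with at most countably many values. It is *memoryless* if $q_n$ is a function of $y_n$ and $q_{0:n-1}$.

The decomposition in [1] covers both classes. Let $\Pi_n$ be the law of $x_n$ given the record $q_{0:n}$, and let $\mu$ be the truncated Gaussian law of $y_{0:n}$ given that record. The decomposition states that
$$\Pi_n=\mathcal K_n\mu,\qquad\text{where }\ \mathcal K_n\nu=\int N(\xi_n(y),P_n)\,\nu(dy).\tag{1}$$

**Definition 2 (Particle representation).** An *$M$-particle representation* is a law $\hat\Pi_n=\mathcal K_n\nu$, where $\nu$ is a record-dependent probability measure with at most $M$ atoms. We write $\beta_n$ for the difference between the means of $\hat\Pi_n$ and $\Pi_n$.

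We use four standard facts.

- **F1** (Richter–Tchakaloff [20]). Let a finite positive measure be concentrated on a Borel set $S$. Given $m$ integrable functions including $1$, some positive measure with at most $m$ atoms in $S$ gives them the same integrals.
- **F2** (Hypercontractivity [21]). A polynomial $\psi$ of degree at most $D$ satisfies $\|\psi\|_{L^r(\gamma)}\le(r-1)^{D/2}\|\psi\|_{L^2(\gamma)}$ for $r\ge2$. Taking $r=4$ and using Hölder's inequality gives $\|\psi\|_{L^2(\gamma)}\le3^D\|\psi\|_{L^1(\gamma)}$.
- **F3** (Lyapunov [22]). On a nonatomic probability space, a $[-1,1]$-valued function can be replaced by a $\{-1,1\}$-valued one with the same integrals against finitely many given integrable functions.
- **F4** (Partitions). For $u>0$, $\prod_{j\ge1}(1-e^{-uj})^{-1}\le e^{\pi^2/(6u)}$. Hence at most $e^{\pi\sqrt{2N/3}}$ multi-indices satisfy $\sum_j j\alpha_j\le N$. The integer $N$ has $e^{(1+o(1))\pi\sqrt{2N/3}}$ partitions [23], and all but a vanishing fraction have at most $N^{2/3}$ parts [24].

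## III. A Finite Stochastic Characterization of the Conditional State Density

Let $1>\rho_1\ge\dots\ge\rho_d\ge0$ be the canonical correlations of $x_n$ and $y_{0:n}$. Their squares are the eigenvalues of $I-R_{x_n}^{-1/2}P_nR_{x_n}^{-1/2}$. List the products $\rho^\alpha$, with multiplicity, as $1=s_1\ge s_2\ge\cdots$.

**Theorem 3.1 (Finite decomposition).** *For every causal quantizer and integer $m\ge1$, there is a $3m$-particle representation, with all atoms consistent with the record, such that*
$$\max\Big\{\mathbb E\|\Pi_n-\hat\Pi_n\|_1^2,\ \mathbb E|R_{x_n}^{-1/2}\beta_n|^2\Big\}\le\frac3m\sum_{k>m}s_k^2.\tag{2}$$
*In particular, for $0<\epsilon\le1$ and $0<t\le2$, the left side can be made at most $\epsilon^2$ with*
$$M\le12\,\epsilon^{-t}\prod_j(1-\rho_j^t)^{-1}\tag{3}$$
*particles.*

The corresponding variance bound for $M$ independent draws from $\mu$, an idealized KLPF, is $M^{-1}\sum_{k>1}s_k^2$. The theorem replaces the whole sum by its tail. Its proof uses the following lemma.

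**Lemma 3.2 (Rounding).** *Let $(w_i)$ be a finite probability vector, let $a_i\in\mathbb R^m$ have first coordinate $1$, and let $V_i$ lie in a real Hilbert space. There is a probability vector $(v_i)$ with at most $3m$ nonzero entries such that*
$$\sum_i(v_i-w_i)a_i=0,\qquad\Big\|\sum_i(v_i-w_i)V_i\Big\|^2\le\frac2m\sum_iw_i\|V_i\|^2.$$

*Proof.* By splitting indices into copies, assume $w_i\le1/m$. Put $t_i=\|V_i\|^2+\eta$ with $\eta>0$. Minimize
$$\Phi(v)=\Big\|\sum_i(v_i-w_i)V_i\Big\|^2+2\sum_it_iv_i(1/m-v_i)$$
subject to $0\le v_i\le1/m$ and $\sum_i(v_i-w_i)a_i=0$. The minimum is at most $\Phi(w)\le\frac2m\sum_iw_it_i$.

At a minimizer, let $I=\{i:0<v_i<1/m\}$. Second-order optimality gives $\|\sum_Iu_iV_i\|^2\ge2\sum_It_iu_i^2$ whenever $\sum_Iu_ia_i=0$. So the Gram matrix of $(V_i/\sqrt{t_i})_{i\in I}$ has at least $|I|-m$ eigenvalues that are at least $2$. Its trace is at most $|I|$, whence $|I|\le2m$. At most $m$ further entries equal $1/m$. Let $\eta\to0$ along a sequence on which the minimizers converge. ∎

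*Proof of Theorem 3.1.* If $\rho_1=0$, one particle suffices, so assume $\rho_1>0$. In canonical coordinates, $x_n\sim\gamma$ has entries $\rho_jg_j+\sqrt{1-\rho_j^2}\,z_j$. The $g_j$ with $\rho_j>0$ are independent standard normal linear functions of $y=y_{0:n}$, and $z\sim\gamma$ is independent of $y$.

Order the Hermite polynomials like the $s_k$, so that $h_1=1$. By Mehler's formula, the density of $N(\xi_n(y),P_n)$ relative to $\gamma$ is $\sum_ks_kh_k(g)h_k\in L^2(\gamma)$. Set
$$V_m(y)=\sum_{k>m}s_kh_k(g)h_k,\qquad\text{so that}\qquad\mathbb E\|V_m\|^2=\sum_{k>m}s_k^2.$$

Fix a record and let $\tau=\int\|V_m\|^2d\mu$. For $K\ge m$, apply F1 to $h_1(g),\dots,h_K(g)$, $\|V_m\|^2$ and $\|V_K\|$. This gives a finitely supported $\mu'$ consistent with the record. The densities of $\mathcal K_n\mu$ and $\mathcal K_n\mu'$ differ in $L^2(\gamma)$ by at most $2\int\|V_K\|d\mu$. This tends to zero as $K\to\infty$, and vanishes if $\tau=0$. Choose $K$ to make it at most $(\sqrt3-\sqrt2)\sqrt{\tau/m}$.

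Apply Lemma 3.2 to the atoms of $\mu'$, with $a=(h_1(g),\dots,h_m(g))$ and $V=V_m$. The resulting $\nu$ has at most $3m$ atoms. The squared $L^2(\gamma)$ distance between the densities of $\mathcal K_n\nu$ and $\Pi_n$ is at most $3\tau/m$. This quantity dominates $\|\Pi_n-\hat\Pi_n\|_1^2$ by Cauchy–Schwarz, and $|R_{x_n}^{-1/2}\beta_n|^2$ by Bessel's inequality. Averaging over records gives (2).

For (3), put $Z=\sum_ks_k^t=\prod_j(1-\rho_j^t)^{-1}$. Since $s_m^t\le Z/m$,
$$\frac1m\sum_{k>m}s_k^2\le\frac{s_m^{2-t}Z}m\le(Z/m)^{2/t}.$$
Take $m=\lceil(\sqrt3/\epsilon)^tZ\rceil\le4\epsilon^{-t}Z$. ∎

### A. Sharpness of the Exponents

The next result applies to each individual Gaussian model. It allows mixture components with arbitrary means and covariances.

**Theorem 3.3 (Converse).** *Let $\rho_p>0$ and $0<s\le e^{-2}$. Let $\mathcal I$ be a nonempty set of multi-indices on the first $p$ coordinates, each with $1\le|\alpha|\le D$ and $\rho^\alpha\ge s$. Put $\epsilon=10^{-3}s\,(9\log(1/s))^{-D}$. There is a one-bit causal quantizer for which every record-dependent mixture $\hat\Pi_n$ of $M$ Gaussians with $\mathbb E\|\Pi_n-\hat\Pi_n\|_1\le\epsilon$ satisfies*
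$$Mp^2\log(pM/\epsilon)\ge c\,|\mathcal I|,$$
*where $c>0$ is an absolute constant.*

*Proof.* Project onto the first $p$ canonical coordinates. We construct many well separated conditional laws, and then count mixtures.

Put $\tau=3^{-D}|\mathcal I|^{-1/2}$. For $\theta\in\{-1,1\}^{\mathcal I}$, define a linear functional by $1\mapsto0$ and $h_\alpha\mapsto\tau\theta_\alpha$ for $\alpha\in\mathcal I$. By F2, it has norm at most one on this subspace of $L^1(\gamma)$. The Hahn–Banach theorem and F3 give $f_\theta:\mathbb R^p\to\{-1,1\}$ with
$$\int f_\theta\,d\gamma=0,\qquad\int f_\theta h_\alpha\,d\gamma=\tau\theta_\alpha\quad(\alpha\in\mathcal I).$$
Let $q_n=f_\theta(g_{1:p})$, with all earlier outputs constant. The record $q_n=1$ has probability $1/2$. The conditional state density $F_\theta$ relative to $\gamma$ lies in $[0,2]$. Its Hermite coefficient at $\alpha\in\mathcal I$ is $\tau\rho^\alpha\theta_\alpha$.

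Greedy selection and Hoeffding's inequality give at least $e^{|\mathcal I|/8}$ sign vectors that differ pairwise in at least $|\mathcal I|/4$ places. For two of them, let $\Delta=F_\theta-F_{\theta'}$. The projection of $\Delta$ onto polynomials of degree at most $D$ has norm at least $3^{-D}s$. Test $\Delta$ against the normalized projection and put $r=\log(1/s)$. Hölder's inequality, $|\Delta|\le2$ and F2 give
$$3^{-D}s\le2^{1/r}\|\Delta\|_{L^1(\gamma)}^{1-1/r}\,r^{D/2}.$$
Since $r/(r-1)\le2$, it follows that
$$\|\Delta\|_{L^1(\gamma)}\ge s(9r)^{-D}/(2e^2)>46\epsilon.\tag{4}$$

Let $M$ be the largest, over these $\theta$, of the least number of components achieving expected error $\epsilon$. Each $F_\theta\gamma$ is then within $2\epsilon$ of an $M$-component mixture. Put $\eta=\epsilon/M$. Call a component *bad* if its mean has norm above $1/\eta$, or its covariance has an eigenvalue outside $[\eta^2,\eta^{-2}]$.

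A bad component gives mass at least $1/2$ to a set of $\gamma$-measure at most $2\eta$. For a large mean, use a half-space through the mean. For a small eigenvalue, use a slab of half-width $\eta$ about the mean. For a large eigenvalue, use the complement of a centered slab of half-width $1/(2\eta)$. The union of these sets has $F_\theta\gamma$-measure at most $4\epsilon$, so the bad components have total weight at most $10\epsilon$. Replacing them by $\gamma$ changes the mixture by at most $20\epsilon$.

On the remaining parameter range, the mixture is Lipschitz in its $O(Mp^2)$ parameters, with a constant polynomial in $pM/\epsilon$. These mixtures therefore have an $\epsilon$-net of size $(pM/\epsilon)^{CMp^2}$, with $C$ absolute. Each $F_\theta\gamma$ is within $23\epsilon$ of a net point, and by (4) these points are distinct. Taking logarithms proves the theorem. ∎

Fix a square-summable sequence $1>\rho_1\ge\rho_2\ge\dots\ge0$. Let $M^*(\epsilon)$ be the least number of particles that achieves $\mathbb E\|\Pi_n-\hat\Pi_n\|_1\le\epsilon$ for every $d$, every model with canonical correlations $\rho_{1:d}$, and every causal quantizer.

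**Corollary 3.4 (Exact exponents).** *As $\epsilon\to0$:*

1. *We have*
$$\limsup\frac{\log M^*(\epsilon)}{\log(1/\epsilon)}=t^*:=\inf\Big\{t>0:\sum_j\rho_j^t<\infty\Big\}.$$
*If $\rho_j=j^{-a+o(1)}$, then $M^*(\epsilon)=\epsilon^{-1/a+o(1)}$.*
2. *If $\rho_j=e^{-(\lambda+o(1))j}$ with $\lambda>0$, then*
$$\log M^*(\epsilon)\sim\pi\sqrt{\frac{2\log(1/\epsilon)}{3\lambda}}.$$

*Both statements remain true for arbitrary Gaussian mixtures, and for one-bit causal quantizers.*

*Proof.* The upper bound in part 1 is (3). If $0<t<t^*$, then $\rho_p\ge p^{-1/t}$ for infinitely many $p$. Fix $D$ and apply Theorem 3.3 to all multi-indices of degree $D$ in $p$ variables, with $s=p^{-D/t}$. There are at least $p^D/D!$ of them. Thus $M^*(\epsilon_p)\ge p^{D-2-o(1)}$ with $\epsilon_p=p^{-D/t+o(1)}$. Let $D\to\infty$ and $t\uparrow t^*$. If $\rho_j=j^{-a+o(1)}$, every large $p$ is available, and monotonicity of $M^*$ gives the limit.

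In part 2, take $\lambda'<\lambda$. By F4, the logarithm of (3) is at most
$$t\log(1/\epsilon)+\frac{\pi^2}{6\lambda't}+O(\log(1/t)).$$
Choose $t=\pi/\sqrt{6\lambda'\log(1/\epsilon)}$ and let $\lambda'\uparrow\lambda$.

Conversely, for $\lambda'>\lambda$ we have $\rho_j\ge c_0e^{-\lambda'j}$ for some $c_0\in(0,1]$. Let $\mathcal I$ consist of the $\alpha$ with $\sum_j j\alpha_j=p$ and $|\alpha|\le D=\lceil p^{2/3}\rceil$, and take $s=c_0^De^{-\lambda'p}$. Theorem 3.3 and F4 give $\log M^*(\epsilon_p)\ge(1-o(1))\pi\sqrt{2p/3}$, with $\log(1/\epsilon_p)\sim\lambda'p$. Use monotonicity and let $\lambda'\downarrow\lambda$. ∎

### B. A Comment on Finite-Level Quantizers

The quantizer in Theorem 3.3 uses memory, unless the measurement is a single vector. The following bound holds for *every* finite-level quantizer, including the sign of innovations.

**Theorem 3.5.** *Suppose each $q_j$ takes at most $L$ values, and let $1\le m\le n+1$. Suppose the $p$ largest eigenvalues of $P_n^{-1/2}\operatorname{Cov}(\xi_n\mid y_{0:n-m})P_n^{-1/2}$ are at least $\sigma_1^2,\dots,\sigma_p^2\in(0,1]$. If $ML^m<(D+1)^p$ for an integer $D\ge1$, then every $M$-particle representation satisfies*
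$$\mathbb E\|\Pi_n-\hat\Pi_n\|_1\ge\prod_{i=1}^p(\sigma_i^2/90)^D.$$

The proof is in the Appendix. Taking $m=n+1$ and $p=d$ shows that $\Omega(\log^d(1/\epsilon))$ particles are necessary at any fixed time with $R_{\xi_n}\succ0$.

## IV. Application to Particle Filtering

Now consider
$$x_{n+1}=Fx_n+w_n,\qquad y_n=Hx_n+v_n\in\mathbb R,$$
where $x_0$, $w_n\sim N(0,W)$ and $v_n\sim N(0,1)$ are independent centered Gaussians. Let $K_n$ be the Kalman gain and $R_{e,n}\ge1$ the innovation variance. Write $\xi_n=\sum_{j\le n}k_{n,j}y_j$.

For unstable $F$, the correlation $\rho_1$ can tend to $1$, so (3) need not be uniform in time. We therefore center the particles at a reconstruction of the measurements, and assume the following.

**A1 (Stable Kalman filter).** For some $\kappa,\lambda>0$ and all $j\le n$, we have $P_n\succ0$ and $|P_n^{-1/2}k_{n,j}|\le\kappa e^{-\lambda(n-j)}$.

**A2 (Tracking).** The fusion center has functions $c_n=c_n(q_{0:n})$ such that $\mathbb P(|y_n-c_n|>t)\le2e^{-(t/b)^\omega}$ for all $n$ and $t>0$, where $b\ge1$ and $0<\omega\le2$.

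From now on, $C$ denotes constants depending only on $\kappa,\lambda,b,\omega$. Put $\bar\xi_n=\xi_n(c_{0:n})$. Since $|HFP_{n-1}^{1/2}|^2\le R_{e,n}$, A1 implies
$$|HFk_{n-1,j}|\le\kappa\sqrt{R_{e,n}}\,e^{-\lambda(n-1-j)}.\tag{5}$$

Suppose $(F,H)$ is detectable, $(F,W^{1/2})$ is controllable and $R_{x_0}\succ0$. The Riccati recursion then converges to a positive definite stabilizing solution [25], so A1 holds and $R_{e,n}$ is bounded.

A2 holds with $\omega=2$ for every quantizer if $F$ is stable: take $c_n=0$. It also holds with $\omega=2$ for every $F$ if the cells have uniformly bounded diameter: take $c_n$ in the reported cell. For unstable plants and finitely many levels, one can use zooming, as in [18], [19].

**Lemma 4.1.** *If A1 holds and $\sup_nR_{e,n}<\infty$, then for every $\omega\in(0,2)$ some memoryless quantizer with a fixed finite number of interval cells satisfies A2.*

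The proof is in the Appendix. Now fix $0<\delta\le e^{-3}$, and set $\ell=\log(1/\delta)$ and $r=b\ell^{1/\omega}$. At time $n$, write $u_j=y_{n-j}-c_{n-j}$ and $\mathcal B_n=\{y:|u_j|\le r(j+1)\text{ for all }j\}$.

**Lemma 4.2 (Moment matching).** *Under A1, there is an explicit family $\mathcal F_n$ of at most*
$$M(\delta)=\min\Big\{\exp\Big(\pi\sqrt{\tfrac{2\ell}{3\lambda}}+C\log^2\ell\Big),\ (C\ell^{2/\omega})^d\Big\}\tag{6}$$
*polynomials in $y_{0:n}$, including $1$, of degree at most $D=\lceil C\ell^{2/\omega}\rceil$ in $y_n$, with the following property. Any two probability measures $\nu,\nu'$ on $\mathcal B_n$ that agree on $\mathcal F_n$ satisfy $\|\mathcal K_n\nu-\mathcal K_n\nu'\|_1\le\delta$.*

*Proof.* Put $a_j=P_n^{-1/2}k_{n,n-j}$. After an affine change of variables, $N(\xi_n(y),P_n)$ has density $\phi(\cdot-z)$ with $z=\sum_ja_ju_j$. On $\mathcal B_n$ we have $\sum_j|a_ju_j|\le Cr$. The map $z\mapsto\phi(\cdot-z)$ extends to an entire map $\mathbb C^d\to L^1$, with norm $e^{|\operatorname{Im}z|^2/2}$.

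Let $\chi=e^{\lambda(1-1/\ell)}$. For $J=\lceil C\log\ell\rceil$,
$$\sum_{i\ge1}\chi^i|a_{J+i}u_{J+i}|\le\kappa r(J+2)e^{-\lambda J}\sum_{i\ge1}ie^{-\lambda i/\ell}\le1.$$
Expand
$$\phi\Big(\cdot-s\sum_{j\le J}a_ju_j-\sum_{i\ge1}t^ia_{J+i}u_{J+i}\Big)=\sum_{k,l\ge0}\Psi_{kl}\,s^kt^l.$$
The coefficient $\Psi_{kl}$ is an $L^1$-valued polynomial in $u$. Its monomials satisfy $\sum_{j\le J}\alpha_j=k$ and $\sum_ii\alpha_{J+i}=l$. Cauchy's estimates on $|t|=\chi$, first with $s=1$ and then with $|s|=e$, give
$$\Big\|\sum_k\Psi_{kl}\Big\|_1\le e^{1/2}\chi^{-l},\qquad\|\Psi_{kl}\|_1\le e^{Cr^2-k}\chi^{-l}.$$

At $s=t=1$, discard the terms with $l>N$, and then those with $k>D$. The error is at most $C\chi^{-N}+Ce^{Cr^2-D}$, which is at most $\delta/2$ for $N=\lceil\ell/\lambda+C\rceil$ and the stated $D$. Take the retained monomials as $\mathcal F_n$. By F4, there are at most $(D+1)^{J+1}e^{\pi\sqrt{2N/3}}$ of them.

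For the second bound, expand $\phi(\cdot-sz)$ in $s$ alone, and retain the monomials in $z$ of degree at most $D$. ∎

**Corollary 4.3.** *Under A1 and A2, every causal quantizer admits, at every time, a representation with at most $M(\delta)$ particles and $\mathbb E\|\Pi_n-\hat\Pi_n\|_1\le C\delta$.*

*Proof.* We have $\mathbb P(y_{0:n}\notin\mathcal B_n)\le2\sum_{j\ge0}\delta^{(j+1)^\omega}\le C\delta$. Condition $\mu$ on $\mathcal B_n$, at a cost of $2\mu(\mathcal B_n^c)$, and apply F1 and Lemma 4.2. If $\mu(\mathcal B_n)=0$, use any single particle. ∎

For a memoryless quantizer, the particles can be computed recursively. Let $S_n\subset\mathbb R$ be the reported cell and let $I_n=[c_n-r,c_n+r]$.

---

**Alg 1. Kalman Like Cubature Filter**

Start with one particle $\xi_{-1}=0$ of weight one. At time $n$:

1. For each particle $\xi$ of weight $w$, restrict the measure $w\,N(HF\xi,R_{e,n})$ to $S_n\cap I_n$. Replace it by its Gauss quadrature rule with $D+1$ nodes, or discard it if it is zero.
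2. For each node $y$, append $y$ to the particle's measurement sequence. Form the new particle $F\xi+K_n(y-HF\xi)$, with the quadrature weight.
3. By Carathéodory elimination, retain at most $M(\delta)$ particles with nonnegative weights, preserving the integrals of $\mathcal F_n$. Call the resulting measure $\nu_n$.
4. Output the normalization $\hat\Pi_n$ of $\mathcal K_n\nu_n$. If $\nu_n=0$, output $N(\bar\xi_n,P_n)$.

---

A particle stores only its Kalman estimate and its last $J+N+1$ measurements. Given the one-dimensional quadrature rules, the number of arithmetic operations per step is polynomial in $M(\delta)$ and $d$.

## V. Convergence of the Filter

**Theorem 5.1 (Finite horizon).** *For a memoryless quantizer, under A1 and A2, Alg 1 satisfies $\mathbb E\|\Pi_n-\hat\Pi_n\|_1\le6(n+1)\delta$.*

*Proof.* Let $\mathcal J_n$ be the joint law of $(q_{0:n},x_n)$. Let $\mathcal J_n'$ be its part on the event that $y_j\in I_j$ for all $j\le n$. By A2, $\|\mathcal J_n-\mathcal J_n'\|_1\le2(n+1)\delta$. Since the quantizer is memoryless, $\mathcal J_n'=\mathcal T_n\mathcal J_{n-1}'$ for a sub-Markov kernel $\mathcal T_n$.

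Let $\hat{\mathcal J}_n$ assign the measure $\mathcal K_n\nu_n$ to each record. By the Kalman update, omitting quadrature and elimination at time $n$ would produce exactly $\mathcal T_n\hat{\mathcal J}_{n-1}$, or $\mathcal J_0'$ at time zero. Both operations preserve the integrals of $\mathcal F_n$ and keep the support in $\mathcal B_n$. By Lemma 4.2, together they change each record's measure by at most $\delta$ times its mass.

The total mass is at most one, and $\mathcal T_n$ does not increase $\|\cdot\|_1$. Hence $\|\hat{\mathcal J}_n-\mathcal J_n'\|_1\le(n+1)\delta$. Normalizing each record's measure gives $\mathbb E\|\Pi_n-\hat\Pi_n\|_1\le2\|\mathcal J_n-\hat{\mathcal J}_n\|_1$. ∎

To remove the dependence on $n$, launch a new copy of Alg 1 at each time $m=T,2T,\dots$. It starts from the single particle with measurement sequence $c_{0:m}$, and supplies the output for $m+T\le n<m+2T$. The original copy supplies the output for $n<2T$. At most two copies run at once.

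**Theorem 5.2 (Uniform convergence).** *Assume A1, A2 and a memoryless quantizer. Let $0<\epsilon\le e^{-1}$ and $\Lambda=\log(1/\epsilon)$. There are $T$ and $\delta$, with $\log T$ and $\log(1/\delta)$ at most $C\Lambda^{4/\omega^2}$, for which the restarted filter satisfies*
$$\sup_n\mathbb E\|\Pi_n-\hat\Pi_n\|_1\le\epsilon,\qquad\sup_n\mathbb E|P_n^{-1/2}\beta_n|^2\le\epsilon.$$
*It retains at most $\min\{\exp(C\Lambda^{2/\omega^2}),(C\Lambda^{8/\omega^3})^d\}$ particles.*

The second quantity is the weighted excess mean squared error over the optimal filter. For $\omega=2$, it is at most $\exp(-(\log M)^2/C)$ for large $M$, uniformly in time. The central limit theorem of [1] corresponds to order $1/M$ at a fixed time.

To prepare the proof, put $\zeta_n=P_n^{-1/2}(\xi_n-\bar\xi_n)$. The union bound in Corollary 4.3 gives $\mathbb P(|\zeta_n|>t)\le Ce^{-t^\omega/C}$. Fix a restart time $m$. Choose $a=C\Lambda^{1/\omega}$ so that $a^2\ge\Lambda$ and $G=\{|\zeta_m|\le a\}$ has probability at least $1-\epsilon$. Define
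$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\zeta_m^TP_m^{-1/2}(x_m-\xi_m)-\tfrac12|\zeta_m|^2\Big).$$
Under $\mathbb Q$, the laws of $y_{0:m}$ and of the future noises are unchanged, but $x_m\mid y_{0:m}\sim N(\bar\xi_m,P_m)$. Given $y_{0:m}$, the likelihood ratio in either direction has second moment $e^{|\zeta_m|^2}$. Thus, for $X\ge0$,
$$\mathbb E_{\mathbb P}[1_GX]\le e^{a^2/2}\big(\mathbb E_{\mathbb Q}[1_GX^2]\big)^{1/2},\tag{7}$$
and the same holds with $\mathbb P$ and $\mathbb Q$ exchanged.

Let $\tilde\Pi_n$ be the $\mathbb Q$-law of $x_n$ given $(y_{0:m},q_{0:n})$. It depends only on $q_{0:n}$, and is the exact filter started from $N(\bar\xi_m,P_m)$.

**Lemma 5.3 (Forgetting).** *Under the assumptions of Theorem 5.2, there is a $T$, independent of $m$, with $\log T\le C\Lambda^{4/\omega^2}$, such that $\mathbb E\|\Pi_n-\tilde\Pi_n\|_1\le C\epsilon$ for all $n\ge m+T$.*

The proof is in the Appendix.

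*Proof of Theorem 5.2.* Take $T$ from Lemma 5.3 and $\delta=\epsilon^4e^{-4a^2}/T$. For $n<2T$, Theorem 5.1 bounds the expected $L^1$ error by $C\epsilon$.

For $m+T\le n<m+2T$, let $E$ be the event that $y_j\notin I_j$ for some $m<j\le n$. Then $\mathbb P(E)\le4T\delta$. Apply the proof of Theorem 5.1 under $\mathbb Q$, conditionally on $y_{0:m}$, to obtain
$$\mathbb E_{\mathbb Q}\big[1_G\|\tilde\Pi_n-\hat\Pi_n\|_1\big]\le4T\delta+2\mathbb Q(G\cap E).$$
Using (7) in both directions gives
$$\mathbb E_{\mathbb P}\big[1_G\|\tilde\Pi_n-\hat\Pi_n\|_1\big]\le Ce^{a^2}(T\delta)^{1/4}=C\epsilon.$$
With Lemma 5.3, $X=\|\Pi_n-\hat\Pi_n\|_1$ therefore satisfies $\mathbb EX\le C\epsilon$ at every time.

For the means, let $v$ be a unit vector in the direction of $P_n^{-1/2}\beta_n$, and let $f(x)=v^TP_n^{-1/2}(x-\bar\xi_n)$. By Cauchy–Schwarz,
$$|P_n^{-1/2}\beta_n|^2\le X\int f^2\,d(\Pi_n+\hat\Pi_n)\le X\big(2+Cr^2+\mathbb E[|\zeta_n|^2\mid q_{0:n}]\big).$$
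Here $X\le2$, $\mathbb E|\zeta_n|^4\le C$ and $r\le C\Lambda^C$. So the expectation is at most $C\sqrt\epsilon$. Replace $\epsilon$ by $(\epsilon/C)^2$ throughout and use (6). ∎

## VI. An Example

Index the state by $0\le j<d$. Let $x_0$ and all the noises be standard normal, and set
$$x_{n+1}^{(0)}=w_n^{(0)},\qquad x_{n+1}^{(j)}=e^{-\lambda}x_n^{(j-1)}+\sqrt{1-e^{-2\lambda}}\,w_n^{(j)},\qquad y_n=x_n^{(0)}+v_n.$$
The pairs $(x_n^{(j)},y_{n-j})$ are independent over $j$, with variances $1$ and $2$ and covariance $e^{-\lambda j}$. Thus A1 and A2 hold for every $d$ and every quantizer, with $\kappa=1$, $c_n=0$ and $b=\omega=2$.

For $n\ge d-1$, the canonical correlations are $e^{-\lambda j}/\sqrt2$. Theorem 3.3, applied as in Corollary 3.4, shows that the constant $\pi\sqrt{2/(3\lambda)}$ in Corollary 4.3 cannot be lowered.

Next apply Theorem 3.5 with $p=m\le d$, $D=2L-1$ and $\sigma_{j+1}^2=e^{-2\lambda j}/2$. For every $L$-level quantizer, fewer than $2^m$ particles leave an expected error of at least $\exp(-2L(\lambda m^2+6m))$. Hence, for $\omega=2$, the dimension-free order $\log M=O(\sqrt{\log(1/\epsilon)})$ in Theorem 5.2 is optimal for memoryless sensors as well.

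## VII. Conclusions

The truncated Gaussian in the decomposition of [1] can be replaced by a finite distribution whose size is governed by canonical correlations. The resulting exponents are exact in the worst case over causal quantizers. Under A1 and A2, a deterministic recursion approximates the optimal filter for memoryless sensors uniformly in time.

Two gaps remain. For scalar memoryless sensors, we determine the order of $\log M$ but not its leading constant. For $\omega<2$, the exponent $2/\omega^2$ of the time-uniform recursion exceeds the exponent $1/2$ of the nonrecursive representation. All our errors are averaged over records, and the lower bounds concern the conditional law rather than its mean alone.

## Appendix

### Proof of Theorem 3.5

Fix $q_{0:n-m}$, and average both $\Pi_n$ and $\hat\Pi_n$ over the at most $L^m$ continuations. By convexity, it suffices to bound the distance between these averages from below.

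Project $P_n^{-1/2}x_n$ onto the $p$ eigenvectors in the statement. The true average becomes the law of $\zeta+z$, where $\zeta=\zeta'+(\sigma_ig_i)_i$, the vectors $\zeta',g,z$ are independent, and $g,z\sim\gamma$. The other average is a mixture of at most $ML^m$ translates of $\gamma$. Since $ML^m<(D+1)^p$, some
$$\psi(x)=\sum_{k\in\{0,\dots,D\}^p}a_ke^{ik\cdot x/\sqrt D},\qquad\sum_k|a_k|^2=1,$$
vanishes at all their centers. The real function
$$f(x)=\sum_{k,l}a_k\bar a_l\,e^{|k-l|^2/(2D)}e^{i(k-l)\cdot x/\sqrt D}$$
satisfies $\mathbb Ef(x+z)=|\psi(x)|^2$ and $|f|\le(2\sqrt e)^{pD}$. Its integral against the mixture is zero. Conditioning on $\zeta'$ shows that its true expectation is at least $\prod_i\lambda_{\min}(\Gamma_i)$, where
$$\Gamma_i=\big(t^{(k-l)^2/2}\big)_{0\le k,l\le D},\qquad t=e^{-\sigma_i^2/D}.$$

The matrix $\Gamma_i$ is the Gram matrix of the powers of $e^{i\sigma_ig_i/\sqrt D}$. By Vandermonde's formula, its leading minor of order $j+1$ is $\prod_{0\le k<l\le j}(1-t^{l-k})$. The monic orthogonal polynomial of degree $j\le D$ therefore has squared norm
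$$\prod_{l=1}^j(1-t^l)\ge\prod_{l=1}^D\frac{\sigma_i^2l}{2D}\ge\Big(\frac{\sigma_i^2}{2e}\Big)^D.$$
Its zeros lie in the unit disc, so its coefficient vector has norm at most $2^j$. Thus
$$\operatorname{tr}\Gamma_i^{-1}\le(2e/\sigma_i^2)^D\sum_{j=0}^D4^j\le(10e/\sigma_i^2)^D.$$
Divide by the bound on $|f|$ and use $20e^{3/2}<90$. ∎

### Proof of Lemma 4.1

Put $U_n=\sum_{j\le n}e^{-\lambda(n-j)}|y_j-c_j|$ and $z_n=y_n-HF\bar\xi_{n-1}$. Let $e_n$ be the Kalman innovation. By (5), $|z_n|\le|e_n|+hU_{n-1}$ for a constant $h\ge1$. With $p=2/\omega>1$, choose in turn $\theta\in(0,1)$, $B\ge1$ and an integer $L$ such that
$$\theta^2>e^{-\lambda},\qquad B^{1-p}(3h)^p\le\theta,\qquad e^{-\lambda}+B/L\le\theta^2.$$

Start with $s_0=1$. Quantize $z_n$ using $L$ equal subintervals of $[-s_n,s_n]$ and two overflow cells. Without overflow, let $c_n$ be the midpoint of the cell for $y_n$, and set $s_{n+1}=\max(1,\theta s_n)$. On overflow, set $c_n=HF\bar\xi_{n-1}$ and $s_{n+1}=Bs_n$.

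Define $V_n=\max(1,BU_{n-1}/s_n)$ and $Y_n=s_nV_n^p$. There are three cases.

- Without overflow, $|y_n-c_n|\le s_n/L$. Hence $V_{n+1}\le\max(1,\theta V_n)$ and $Y_{n+1}\le\max(1,\theta Y_n)$.
- On overflow with $|e_n|\le hU_{n-1}$, we have $V_n\ge B/(2h)$ and $U_n\le3hU_{n-1}$. Hence $V_{n+1}\le3hV_n/B$ and $Y_{n+1}\le\theta Y_n$.
- On overflow with $|e_n|>hU_{n-1}$, we have $1\le s_n<2|e_n|$ and $U_n\le3|e_n|$. Hence $Y_{n+1}\le(3B|e_n|)^p$.

Consequently,
$$|y_n-c_n|\le Y_{n+1}\le\max\Big\{1,\ \max_{j\le n}\theta^{n-j}(3B|e_j|)^p\Big\}.$$
The $e_j$ are Gaussian with bounded variances, so a union bound gives A2 with exponent $2/p=\omega$. ∎

### Proof of Lemma 5.3

We compare two conditionally independent measurement paths, and find a time after which they can be exchanged.

*The two paths.* Let $\Omega=R_{y_{0:n}}^{-1}$. The identity $y^T\Omega y=\sum_t(y_t-HF\xi_{t-1})^2/R_{e,t}$, together with (5), gives
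$$|\Omega_{ij}|\le Ce^{-\lambda|i-j|}.\tag{8}$$
Given the record, draw a path $y'$ independently of everything else. Set $y'_{0:m}=c_{0:m}$, and give $y'_{m+1:n}$ the density proportional to $e^{-y'^T\Omega y'/2}$ on $\prod_{j>m}S_j$. Then $\tilde\Pi_n=\mathbb E[N(\xi_n(y'),P_n)\mid q_{0:n}]$.

Under $\mathbb Q$, the paths $y_{m+1:n}$ and $y'_{m+1:n}$ have the same law given $(y_{0:m},q_{0:n})$. Two applications of (7) therefore give
$$\mathbb P(G,\ |y_j'-c_j|>t)\le e^{3a^2/4}\,\mathbb P(|y_j-c_j|>t)^{1/4}.$$
Put $\Delta=y-y'$ and $A=Ca^{2/\omega}$. For all $j\le n$ and $s\ge1$, A2 now yields
$$\mathbb P(G,\ |\Delta_j|>As)\le\epsilon e^{-s^\omega},\qquad\mathbb E[1_G\Delta_j^2]\le CA^2.\tag{9}$$

*Exchanging the paths.* Under $\mathbb P$, given the record, the joint density of the paths is proportional to
$$\exp\Big(-\tfrac14(y+y')^T\Omega(y+y')-\tfrac14\sum_i\Omega_{ii}\Delta_i^2+\sum_{i<j}b_{ij}\Big),\qquad b_{ij}=-\tfrac12\Omega_{ij}\Delta_i\Delta_j.$$
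Given the paths, join each pair $i<j$ by an edge, independently, with probability $1-e^{-|b_{ij}|-b_{ij}}\le2|b_{ij}|$. An edge *crosses* $t$ if $i\le t<j$. Call $t$ a *cut* if no edge crosses it.

For $t\ge m$, exchange $y_j$ and $y_j'$ for all $j>t$. This preserves the cell constraints and $y+y'$, and changes the sign of $b_{ij}$ only for crossing pairs. An absent edge contributes the combined factor $e^{-|b_{ij}|}$. So on any edge configuration with a cut at $t$, the exchange preserves the joint density of paths and edges.

Let $T=Kl$, with integers $K,l$ chosen below. Consider the $K$ candidate times $m,m+l,\dots,m+(K-1)l$, all at most $n-l$. On the event that $t$ is the first candidate cut, the exchange replaces $y$ by $(y_{0:t},y'_{t+1:n})$ in (1). Since $\|N(z,I)-N(z',I)\|_1\le\min(2,|z-z'|)$, A1 and (9) give
$$\mathbb E\|\Pi_n-\tilde\Pi_n\|_1\le4\epsilon+2\,\mathbb P(G,\ \text{no candidate cut})+CAe^{-\lambda l}.\tag{10}$$

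*Finding a cut.* Let $E_t=2\sum_{i\le t<j}|b_{ij}|$. If $|\Delta_j|\le A(1+|j-t|)$ for all $j$, then (8) gives $E_t\le C_1A^2$ for a constant $C_1$. By (9), $\mathbb P(G,E_t>C_1A^2)\le C\epsilon$. Markov's inequality shows that on $G$, outside an event of probability $C\epsilon$, at least $K/2$ candidates satisfy $E_t\le C_1A^2$.

An edge of length at most $l$ crosses at most one candidate. Given the paths, the events that no such edge crosses a candidate $t$ are therefore independent, with probabilities at least $e^{-E_t}$. By (8) and (9), the probability that $G$ occurs and a longer edge crosses some candidate is at most $CKA^2e^{-\lambda l/2}$. Hence
$$\mathbb P(G,\ \text{no candidate cut})\le C\epsilon+\exp\big(-\tfrac K2e^{-C_1A^2}\big)+CKA^2e^{-\lambda l/2}.$$
Take $K=\lceil2\Lambda e^{C_1A^2}\rceil$ and $l=\lceil CA^2\rceil$, with $C$ large enough. Then (10) is at most $C\epsilon$, and $\log T\le CA^2\le C\Lambda^{4/\omega^2}$. ∎
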